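# Selectivity Functions of Orthogonal Range Queries are Learnable in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much computation is needed to learn the selectivities of range queries from a log of answered queries. Selectivity functions are known to be learnable, but for orthogonal range queries in $d$ dimensions the fastest provable training algorithm takes about $\epsilon^{-d-2}$ time to reach error $\epsilon$. We show that $\epsilon^{-1-o(1)}$ time and $\tilde O(1/\epsilon)$ training queries suffice in every fixed dimension, for all data and query distributions. This is optimal up to the $o(1)$, and the guarantee extends to noisy answers. The main tool is a multilevel accelerated method that solves $\ell_1$-regularized $\ell_1$ regression in almost-linear time whenever the rows are sparse, however dense the columns are. Under standard assumptions, the learned model must be allowed negative weights, and linear inequality and distance-based queries admit no comparable algorithm.

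## 1 INTRODUCTION

In this paper, we determine the time needed to learn the selectivity function of orthogonal range queries. A query-driven estimator sees past queries and the fraction of tuples each one returned. It must predict this fraction for new queries without reading the data. Hu et al. [12] formalized the task and proved that finite VC-dimension makes it learnable. For boxes in $\mathbb R^d$, their bound is $n=\tilde O(\epsilon^{-2d-3})$ training queries, and their provable algorithm fits a distribution on an arrangement with $O(n^d)$ cells. Their experiments use faster heuristics that carry no such guarantee.

Agarwal et al. [1] reduced the fitting time to $\tilde O(n\epsilon^{-2}+\epsilon^{-d-2})$. They also gave conditional lower bounds indicating that the exponent must grow with $d$ if one insists on fitting a probability distribution. A query optimizer, however, needs only the estimates. Given the table itself, it could build a range-counting index in near-linear time. We ask whether learning from query answers alone can be as cheap.

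**Our Contributions.** We show that it can, up to subpolynomial factors. From $n$ training queries, our algorithm reaches mean absolute error $\tilde O(1/n)$ in $n^{1+o(1)}$ time. No algorithm achieves error $o(1/n)$, whatever its running time. For the usual query classes, we obtain the following.

- **Orthogonal Range Queries.** These include boxes and, more generally, Boolean combinations of a fixed number of comparisons, e.g.:

  SELECT * FROM T WHERE $a_1\le A_1\le b_1$ AND ($A_2<a_2$ OR $A_3=a_3$)

  Error $\epsilon$ is reached in $\epsilon^{-1-o(1)}$ time, and each estimate takes polylogarithmic time. For a table of $N$ tuples, $N^{1+o(1)}$ time suffices to predict the *exact* cardinality of a new query with probability $0.99$.

- **Linear Inequality and Distance-based Queries.** If Learning with Errors is exponentially hard, these classes cannot be learned in time $2^{\mathrm{poly}(d)}\epsilon^{-o(d/\log d)}$. In contrast, our algorithm learns boxes in time $d^{O(d)}\epsilon^{-1.01}$. All three classes have VC-dimension $\Theta(d)$, so VC-dimension does not govern the cost of training.

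The proof first encodes each query as a sparse vector, using the decomposition behind range trees. This step is elementary. Combined with existing optimization methods, it already gives an exponent independent of $d$ (Table 1).

The main work is to bring the exponent down to 1. The regression matrix has sparse rows, but its columns have every density up to $n$, and the dense columns force small step sizes. We maintain a chain of nested row samples and consult each at a frequency inversely proportional to its size. Each sample stabilizes the updates made by the next larger one.

| Method | Training time for error $\epsilon$ | Weights |
|---|---|---|
| Arrangement and least squares [12] | $\epsilon^{-O(d^2)}$ | nonnegative |
| Multiplicative weights [1] | $\tilde O(n\epsilon^{-2}+\epsilon^{-d-2})$ | nonnegative |
| Our encoding with stochastic gradients | $\tilde O(\epsilon^{-2})$ | signed |
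| Our encoding with accelerated coordinate ascent [19] | $\tilde O(\epsilon^{-3/2})$ | signed |
| **Theorem 2.1** | $\epsilon^{-1-o(1)}$ | signed |

Table 1: Learning box selectivities in fixed dimension from exact answers.

**Roadmap.** Section 2 states the main theorem and reduces it to a regression problem. Section 3 solves that problem. Section 4 proves the lower bounds, and Section 5 discusses related work.

## 2 EFFICIENT LEARNABILITY OF QUERY SELECTIVITY

For a probability distribution $D$ on $\mathbb R^d$, the selectivity of a range $R$ is $s_D(R)=\Pr_{x\sim D}[x\in R]$.

### 2.1 The Learning Framework

**Queries.** A *cut* is a set of the form $(-\infty,b)$, $(-\infty,b]$ or $\mathbb R$. Cuts are totally ordered by inclusion. An *orthant* is a product of $d$ cuts. An *orthogonal query of complexity $c$* is a range whose indicator function is given as a sum of at most $c$ orthant indicators with coefficients $\pm1$.

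A box has complexity $2^d$. A Boolean formula over $t$ inequalities between attributes and constants has complexity at most $3^t$, as can be seen by expanding it into a multilinear polynomial.

**Error.** As in [12], training examples $(R,y)$ are drawn independently from an arbitrary distribution $Q$ on queries and labels $y\in[0,1]$. The error of an estimator $\hat s$ is
$$\mathrm{er}_Q(\hat s)=\mathbb E_{(R,y)\sim Q}\,|\hat s(R)-y|.$$
Labels are *exact* if $y=s_D(R)$ for a fixed $D$. Running time counts operations on real numbers, including square roots and exponentials. The notation $\tilde O$ hides polylogarithmic factors.

**Theorem 2.1.** *Fix $d$, $c$ and $\gamma\in(0,1]$. There is a randomized algorithm that, given $2n$ examples from any distribution $Q$ on labeled orthogonal queries of complexity $c$ in $\mathbb R^d$, runs in time $n\cdot2^{O(\sqrt{\log n\log\log n})}$ and returns an estimator $\hat s$ with*
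$$\mathbb E\,[\mathrm{er}_Q(\hat s)]\ \le\ (1+\gamma)\inf_D\mathrm{er}_Q(s_D)+O\!\left(\frac{\log^{2d+2}n}{n}\right).$$
*The estimator has size $O(n\log^dn)$ and is evaluated in $O(\log^{d+1}n)$ time.*

**Remark.** For exact labels the infimum is zero. Estimates lie in $[0,1]$, so the bound then also holds for the mean square loss used in [12]. For boxes, the dimension enters the proof only through factors $(d+\log n)^{O(d)}$. This gives the time bound $d^{O(d)}\epsilon^{-1.01}$ quoted above.

### 2.2 Implications of Theorem 2.1

**Exact cardinalities.** Suppose the labels come from a table of $N$ tuples. Rounding $N\hat s(R)$ gives the true count whenever the error is below $1/(2N)$. By Markov's inequality, $\tilde O(N/\delta)$ examples and $(N/\delta)^{1+o(1)}$ time give the exact count of a new query with probability $1-\delta$.

**Fitting an entire log.** Given $n$ queries with exact labels, we can fit *every* one to within $\epsilon$ in expected time $(n+1/\epsilon)^{1+o(1)}$ by median boosting [13].

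Give each query weight 1. In each round, train to expected error $\epsilon/20$ on the weighted log. Repeat until the queries with error above $\epsilon$ hold at most a tenth of the weight, which takes at most two attempts in expectation. Then double the weights of those queries. After $T$ rounds the total weight is at most $n(1.1)^T$, while a query missed in half the rounds has weight at least $2^{T/2}$. Hence the median of $T=O(\log n)$ estimators is accurate on the whole log.

**Joins and derived attributes.** The distribution $D$ is arbitrary. It may be the uniform distribution on the result of a fixed join, and its coordinates may be fixed expressions such as $A_1-A_2$. The training time does not depend on the size of the join.

### 2.3 Proof of Theorem 2.1

We use the first $n$ examples to construct features and the other $n$ to fit their weights. A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

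**Lemma 2.2.** *Let $g=\lceil\log_2(cn+1)\rceil+1$ and $k=cg^d$. From $n$ examples we can construct, in $O(n\log n)$ time, a map $\phi$ from queries to $k$-sparse vectors in $[-1,1]^m$, with $m\le2^{gd}$, such that for every $D$ there is a vector $v_D$ satisfying*
$$\|v_D\|_1\le k,\qquad \mathbb E\,|\langle\phi(R),v_D\rangle-s_D(R)|\le cd/n.$$
*The expectation is over the examples and a fresh query $R$.*

*Proof.* On each axis, sort the cuts occurring in the examples, together with $\mathbb R$, as $C_1\subsetneq C_2\subsetneq\cdots$. The *rank* of a cut or a real number is the least $r$ such that $C_r$ contains it. *Rounding* a cut replaces it by that $C_r$. A number lies in a rounded cut exactly when the rank of the cut is at least the rank of the number.

There is one feature for each product of $d$ dyadic subintervals of $\{1,\dots,2^{g-1}\}$. An orthant activates the $g^d$ products that contain its vector of ranks. Let $\phi(R)$ be $1/c$ times the signed sum of these activation vectors over the orthants of $R$.

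Fix a point $x$. The rank vectors that dominate the rank vector of $x$ form a disjoint union of at most $g^d$ dyadic products. Let $v_x$ equal $c$ on these products and $0$ elsewhere, and put $v_D=\mathbb E_{x\sim D}v_x$. Then $\|v_D\|_1\le k$. Moreover, $\langle\phi(R),v_x\rangle$ is the expression for $\mathbf 1_R(x)$ with all cuts rounded.

On axis $j$, let $Z(R)$ be the largest cut of $R$ that omits $x_j$, or $\emptyset$ if there is none. If rounding changes whether some cut of $R$ contains $x_j$, then $Z(R)$ strictly contains $Z(R')$ for all $n$ examples $R'$. By symmetry, this has probability at most $1/(n+1)$. There are $d$ axes, and rounding changes the expression by at most $c$. Averaging over $x\sim D$ proves the lemma. □

The next lemma is a covering argument. We use it both for generalization and inside the optimization algorithm. Put $\Lambda(k,m,n)=Ck\log(2m)\log n$, where $C$ is a sufficiently large absolute constant.

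**Lemma 2.3.** *Let $a,a_1,\dots,a_r$ be independent and identically distributed $k$-sparse vectors in $[-1,1]^m$. Let $n\ge\max(r,2)$ and $\gamma\in(0,1]$. With probability at least $1-n^{-2}$, every $v\in\mathbb R^m$ satisfies*
$$r\,\mathbb E_a|\langle a,v\rangle|\le(1+\gamma)\sum_{i=1}^r|\langle a_i,v\rangle|+\gamma^{-2}\Lambda(k,m,n)\,\|v\|_1 .$$

*Proof.* Assume $\|v\|_1=1$. Put $\eta=\gamma/5$, and let $t_j=(1+\eta)^{-j}$ for $1\le j\le J=\lceil\log_{1+\eta}n\rceil$.

Round each coordinate of $v$ toward zero to a multiple of $\eta t_j/(2k)$, obtaining $\tilde v$. This changes each inner product by at most $\eta t_j/2$. There are at most $(2m+1)^{2k/(\eta t_j)}$ possible vectors $\tilde v$.

Suppose an event of probability $p$ occurs for $Z$ of the $r$ samples. By the Chernoff bound, except with probability $e^{-\chi}$,
$$Z\ge rp-\sqrt{2rp\chi}\ge(1-\eta)rp-\chi/(2\eta).$$
Apply this to all events $|\langle a,\tilde v\rangle|>(1-\eta/2)t_j$, with $\chi_j=\frac{2k}{\eta t_j}\ln(2m+1)+\ln(Jn^2)$. With probability at least $1-n^{-2}$, for all $v$ and $j$,
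$$(1-\eta)\,r\Pr[\,|\langle a,v\rangle|>t_j]\le\#\{i:|\langle a_i,v\rangle|>(1-\eta)t_j\}+\frac{\chi_j}{2\eta}.\tag{1}$$
Every $z\in[0,1]$ satisfies
$$z\le\frac1n+\sum_j\eta t_j\mathbf 1[z>t_j],\qquad \sum_j\eta t_j\mathbf 1[z>(1-\eta)t_j]\le\frac{1+\eta}{1-\eta}\,z .$$
Multiply (1) by $\eta t_j$ and sum over $j$. The lemma follows because $(1+\eta)/(1-\eta)^2\le1+\gamma$ and $\sum_jt_j\chi_j=O(\gamma^{-2}k\log(2m)\log n)$. □

Our main technical result, proved in Section 3, is the following.

**Theorem 2.4.** *Let $A\in[-1,1]^{n\times m}$ have $k$-sparse rows, with $k\le n$. Let $y\in\mathbb R^n$, $\lambda\ge1$ and $\gamma\in(0,1]$. In time $k^2\gamma^{-1}n\cdot2^{O(\sqrt{\log n\log\log n})}$, we can compute a vector $\hat v$ that, with probability at least $1-1/n$, satisfies*
$$\|A\hat v-y\|_1+\lambda\|\hat v\|_1\le(1+\gamma)\min_v\big(\|Av-y\|_1+\lambda\|v\|_1\big).$$

To deduce Theorem 2.1, we may assume $k\le n$, since otherwise its error bound is trivial. Let the rows of $A$ be the feature vectors of the last $n$ examples, and let $y$ contain their labels. Apply Theorem 2.4 with $\lambda=\gamma^{-2}\Lambda(k+1,m+1,n)$. Define $\hat s(R)$ as $\langle\phi(R),\hat v\rangle$ clipped to $[0,1]$. Clipping does not increase the error.

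Condition on the first $n$ examples. Append each label to its feature vector, and apply Lemma 2.3 to $v=(\hat v,-1)$. With probability $1-O(1/n)$, for every $D$,
$$n\cdot\mathrm{er}_Q(\hat s)\le(1+\gamma)\|A\hat v-y\|_1+\lambda(\|\hat v\|_1+1)\le(1+\gamma)^2\big(\|Av_D-y\|_1+\lambda k\big)+\lambda .$$
Lemma 2.2 gives $\mathbb E\|Av_D-y\|_1\le n\cdot\mathrm{er}_Q(s_D)+cd$, and $\lambda k=O(\log^{2d+2}n)$. The failure event contributes $O(1/n)$ to the expected error. Replacing $\gamma$ by $\gamma/3$ gives the stated bound.

At most $kn$ features occur in $A$. We store their weights in a search tree, so an estimate takes $k$ lookups. This proves Theorem 2.1. □

**Remark.** A dyadic interval is a difference of two suffixes, so each feature acts like at most $2^d$ signed data points. The learned model is therefore a point set with signed weights, evaluated on the rounded query.

## 3 LEARNING ALGORITHM

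We now prove Theorem 2.4. Assume $n$ is larger than a suitable constant, and set
$$L=\lceil\sqrt{\log n/\log\log n}\,\rceil\ge2,\qquad B=2^{\lceil(\log_2n)/L\rceil}.$$
Add zero rows with zero labels until $n=B^L$. This multiplies $n$ by at most $2^L$.

Dividing $A$ by $\lambda$, we may assume $\lambda=1$. The case $y=0$ is trivial, so scale $y$ to have $\|y\|_\infty=1$. The optimal value $M$ then lies in $[1,n]$.

Delete zero columns and replace $A$ by $[A,-A,I,-I]$. We keep the names $A$, $k$ and $m$, and note that $m\le kn$. There is now a vector $w^*$ with
$$w^*\ge0,\qquad Aw^*=y,\qquad\|w^*\|_1=M .$$
It suffices to find $\hat w\ge0$ with $\|\hat w\|_1+\|A\hat w-y\|_1\le(1+\gamma)M$. The difference of the first two blocks of $\hat w$ then solves the original problem.

### 3.1 A Multilevel Procedure

**Samples.** Let $S_L$ be the list of all rows. For $\ell=L,\dots,2$, form $S_{\ell-1}$ by drawing $B^{\ell-1}$ rows from $S_\ell$, uniformly and with replacement. Let $S_0$ be empty. Each occurrence of a row in a list has its own index $i$, with row vector $a_i$ and label $y_i$.

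Let $A_\ell$ be the matrix with rows $S_\ell$, and let $J_\ell$ be its set of nonzero columns. Then $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_L=[m]$ and $|J_\ell|\le kB^\ell$. Put $J_{L+1}=J_L$.

Write $\Lambda=\Lambda(k,m,n)$. By Lemma 2.3 with $\gamma=1$, with probability at least $1-1/n$,
$$\|A_\ell v\|_1\le2B\big(\|A_{\ell-1}v\|_1+\Lambda\|v\|_1\big)\quad\text{for all }v\text{ and }1\le\ell\le L.\tag{2}$$
The case $\ell=1$ is immediate, since $A_1$ has $B$ rows. We assume (2) from now on. The rest of the algorithm is deterministic.

**Parameters.** Define a probability vector on $\{0,\dots,B\}$ by
$$\pi_0=\frac1{2L},\qquad \pi_1=\dots=\pi_{B-1}=\frac1{2LB},\qquad \pi_B=1-\frac1L+\frac1{2LB}.$$
For $1\le\tau\le B$, let $\Pi_\tau=\sum_{\sigma\ge\tau}\pi_\sigma$. Then $\Pi_\tau\in[1-1/L,1]$. Let $\beta=\sum_{\tau=1}^B\Pi_\tau$, and set
$$\Gamma=3000L^3,\qquad h_\ell=\beta^\ell,\qquad\omega_\ell=\Lambda^{-1}(\Gamma B)^{-\ell}.$$

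**Variables.** Each column $j$ has a weight $w_j$, initially $0$, and a scale $q_j$, initially $1/m$. Each row $i\in S_\ell$ has:

- an accumulated residual $P_i$, initially $0$;
- its most recent increment $\delta_i$, initially $0$;
- a scale $\rho_i$, initially $1/(L\omega_\ell B^\ell)$.

These variables are global. The *level-$\ell$ state* consists of $w_j$ for $j\in J_\ell$ and $P_i$ for $i\in S_1\cup\dots\cup S_\ell$.

A level-$\ell$ call advances the weights for a duration $h_\ell$ under a fixed linear cost $F$. It has $B$ steps. In each step, the rows of $S_\ell$ predict their next accumulated residuals, convert them into an additional cost, and pass that cost to the level below.

```
Algorithm 1: Advance(ℓ, F)      // F and the result w̄ are indexed by J_{ℓ+1}
 1  foreach j ∈ J_{ℓ+1} \ J_ℓ do                          // column step
 2  |   t ← w_j/q_j − h_ℓ·F_j;
 3  |   if t ≤ 1 then w_j ← q_j·max(t, 0)
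 4  |   else { q_j ← q_j·exp(t − 1);  w_j ← q_j };
 5  |   w̄_j ← w_j;
 6  if ℓ = 0 then return w̄;
 7  z^0 ← current level-ℓ state;
 8  for τ = 1, ..., B do
 9  |   foreach i ∈ S_ℓ do
10  |   |   ρ_i ← max(ρ_i, |P_i + δ_i|);  u_i ← (P_i + δ_i)/ρ_i;
11  |   w̄^τ ← Advance(ℓ − 1, (F + ω_ℓ·Σ_{i∈S_ℓ} u_i·a_i) restricted to J_ℓ);
12  |   foreach i ∈ S_ℓ do
13  |   |   ξ_i ← h_{ℓ−1}·(⟨a_i, w̄^τ⟩ − y_i) − δ_i;       // prediction error
14  |   |   δ_i ← δ_i + ξ_i;  P_i ← P_i + δ_i;  ρ_i ← sqrt(ρ_i² + ξ_i²);
15  |   z^τ ← current level-ℓ state;
16  level-ℓ state ← z̄ = Σ_{τ=0..B} π_τ·z^τ;               // averaging step
17  on J_ℓ, set w̄ ← (1/β)·Σ_{τ=1..B} Π_τ·w̄^τ;
18  return w̄;
```

Put $\alpha=\omega_L/64$ and
$$K=\big\lceil256\,\gamma^{-1}\Lambda\Gamma^L(3+\ln(16mn))\big\rceil .$$
The algorithm calls Advance$(L,\alpha\mathbf 1)$ successively $K$ times and outputs the mean $\hat w$ of the returned vectors.

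**Running time.** Excluding its subcalls, a level-$\ell$ call takes $O(kB^{\ell+1})$ time. There are $KB^{L-\ell}$ such calls, so the total is $O(KLkBn)$. Both $B$ and $\Gamma^L$ are $2^{O(\sqrt{\log n\log\log n})}$, which gives the time claimed in Theorem 2.4.

For the analysis, give each column another variable $\theta_j$, initially $0$. A column step subtracts $h_\ell F_j$ from it, and line 16 averages it together with $w_j$.

**Lemma 3.1.** *The scales never decrease, and the following hold.*

1. *We have $0\le w_j\le q_j$, $\ 0\le\bar w_j\le q_j$ and $|P_i|\le2\rho_i$.*
2. *We have $\theta_j\le w_j/q_j+\ln(mq_j)$.*
3. *A level-$\ell$ call returning $\bar w$ changes $P_i$ by $h_\ell(\langle a_i,\bar w\rangle-y_i)$ for every $i\in S_\ell$.*

*Proof.* After line 14, $P_i$ is the sum of the prediction made in line 10 and the error $\xi_i$. Each is at most the new $\rho_i$ in absolute value. Column steps clearly maintain the other bounds in the first claim, and averaging preserves all of them.

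For the second claim, use primes for the values after a column step. Then $\theta_j'-t=\theta_j-w_j/q_j$ and $t\le w_j'/q_j'+\ln(q_j'/q_j)$, so the step preserves the inequality. The function $q\mapsto w/q+\ln(mq)$ is nondecreasing for $q\ge w$. Hence every pair $(w_j,\theta_j)$ averaged in line 16 satisfies the inequality with the current scale, and so does their average.

Finally, a call changes $P_i$ by $\sum_\tau\Pi_\tau h_{\ell-1}(\langle a_i,\bar w^\tau\rangle-y_i)$. This is the third claim. □

### 3.2 Energy

Let $\psi(p,r)=p^2/(2r)$. This function is jointly convex for $r>0$ and nonincreasing in $r$. Define
$$E=\sum_j\big(\psi(w_j,q_j)-w_j^*\theta_j\big)+\sum_{\ell=1}^L\omega_\ell\sum_{i\in S_\ell}\psi(P_i,\rho_i).$$
We track two nonnegative totals, the *dissipation* $\mathsf{Dis}$ and the *injection* $\mathsf{Inj}$. Primes denote updated values.

- A column step adds $\frac{q_j'-q_j}2+\frac{(w_j'-w_j)^2}{2q_j'}$ to $\mathsf{Dis}$.
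- For each $i\in S_\ell$, one iteration of lines 9–14 adds $\omega_\ell\frac{\rho_i'-\rho_i}2$ to $\mathsf{Dis}$ and $2\omega_\ell\xi_i^2/\rho_i'$ to $\mathsf{Inj}$.
- An averaging step adds $\frac12\sum_\tau\pi_\tau\|z^\tau-\bar z\|^2$ to $\mathsf{Dis}$. Here $\|z\|^2=\sum_jw_j^2/q_j+\sum_{\ell'}\omega_{\ell'}\sum_{i\in S_{\ell'}}P_i^2/\rho_i$, taken over the coordinates of the state and using the current scales.

**Lemma 3.2.** *If Advance$(\ell,F)$ returns $\bar w$, then it changes $E$ by at most*
$$-h_\ell\langle F,\bar w-w^*\rangle-(1-1/L)^\ell\,\mathsf{Dis}+\mathsf{Inj}.$$
*The inner product is over $J_{\ell+1}$, and the two totals are those accumulated during the call, including its subcalls.*

*Proof.* We treat the three kinds of step and use induction on $\ell$.

*Column steps.* Drop the index $j$, and let $\Theta=\int_w^{w'}\frac{dx}{\max(q,x)}$. By lines 2–4, either $\Theta=-h_\ell F$ or $w'=0$. In both cases $w'\Theta=-h_\ell Fw'$. Direct integration gives
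$$\psi(w',q')-\psi(w,q)+\frac{q'-q}2=\int_w^{w'}\frac{x\,dx}{\max(q,x)}=w'\Theta-\int_w^{w'}\frac{(w'-x)\,dx}{\max(q,x)} .$$
The last integral is at least $(w'-w)^2/(2q')$. The term $-w^*\theta$ changes by $h_\ell Fw^*$. Thus $E$ changes by at most $-h_\ell F(w'-w^*)$ minus the dissipation of the step. This proves the case $\ell=0$ and accounts for $J_{\ell+1}\setminus J_\ell$ in general.

*Row updates.* Fix one iteration and one row, and drop the index $i$. Let $\hat P=P+\delta$, and let $\hat\rho$ be the scale after line 10. The gradient of $\psi$ at $(\hat P,\hat\rho)$ is $(u,-u^2/2)$, and $|u|=1$ whenever $\hat\rho>\rho$. By convexity,
$$\psi(\hat P,\hat\rho)-\psi(P,\rho)\le u\delta-\frac{\hat\rho-\rho}2 .$$
Next, $P'=\hat P+\xi$. Put $\Delta=\rho'-\hat\rho$. We have $\Delta\le\xi^2/\rho'$, $|\xi|\le\rho'$ and $|u|\le1$, so
$$\psi(P',\rho')-\psi(\hat P,\hat\rho)\le\frac{\hat P\xi}{\rho'}+\frac{\xi^2}{2\rho'}=u\xi-\frac{u\xi\Delta}{\rho'}+\frac{\xi^2}{2\rho'}\le u\xi-\frac\Delta2+\frac{2\xi^2}{\rho'} .$$
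Adding the two inequalities gives
$$\psi(P',\rho')-\psi(P,\rho)\le u\delta'-\frac{\rho'-\rho}2+\frac{2\xi^2}{\rho'},\qquad\delta'=h_{\ell-1}\langle a,\bar w^\tau-w^*\rangle.\tag{3}$$

Apply the induction hypothesis to line 11. The extra cost passed to the subcall contributes $-\omega_\ell\sum_iu_i\delta_i'$. This cancels the terms $u\delta'$ in (3) once they are weighted by $\omega_\ell$ and summed. If $E^\tau$ is the energy when $z^\tau$ is recorded, then
$$E^\tau-E^{\tau-1}\le-h_{\ell-1}\langle F,\bar w^\tau-w^*\rangle_{J_\ell}-(1-1/L)^{\ell-1}\mathsf{Dis}_\tau+\mathsf{Inj}_\tau,\tag{4}$$
where $\mathsf{Dis}_\tau$ and $\mathsf{Inj}_\tau$ are accumulated in iteration $\tau$.

*Averaging.* With the scales fixed, $E$ is quadratic in the state and linear in $\theta$. Its value at the average is therefore the average of its values minus the dissipation of the averaging step. Replacing earlier scales by the current ones can only decrease those values. So the final energy is at most
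$$\sum_\tau\pi_\tau E^\tau=E^0+\sum_{\tau\ge1}\Pi_\tau(E^\tau-E^{\tau-1})$$
minus that dissipation. Substitute (4), and use $1-1/L\le\Pi_\tau\le1$ and line 17. □

### 3.3 Prediction Errors

From now on, $\mathsf{Dis}$ and $\mathsf{Inj}$ refer to the whole run, and $q_j$ and $\rho_i$ denote the final scales. Put $H=1+\mathsf{Dis}$. Every increase of a scale contributes to the dissipation, so
$$\sum_jq_j+\sum_\ell\omega_\ell\sum_{i\in S_\ell}\rho_i\le2H.\tag{5}$$

We will show that the injection is at most a small fraction of $H$, plus $M$. The first step is to show that successive calls return similar vectors. Write $|x|^2=\sum_jx_j^2/q_j$. Since scales only grow, this norm is at most the corresponding norm at any earlier time.

**Lemma 3.3.** *Let $0\le\ell<L$. Let $\bar w^1,\bar w^2,\dots$ be the vectors returned by all level-$\ell$ calls of the run, in order, and put $\bar w^0=0$. Then*
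$$\sum_\tau|\bar w^\tau-\bar w^{\tau-1}|^2\le64L^3H .$$

*Proof.* Let $w_{\rm in}^\tau$ and $w_{\rm out}^\tau$ be the weights on $J_{\ell+1}$ at the start and end of call $\tau$. Put $w_{\rm out}^0=w_{\rm in}^1=0$. We bound three kinds of movement.

*Within a call.* On $J_\ell$, the vector $w_{\rm out}^\tau-w_{\rm in}^\tau$ is part of $\bar z-z^0$, and $\pi_0=1/(2L)$. On the other columns, it results from one column step. Hence
$$\sum_\tau|w_{\rm out}^\tau-w_{\rm in}^\tau|^2\le4LH .$$

*Between calls.* Here the weights on $J_{\ell+1}$ change only through averaging steps at higher levels, at most one per level. Each changes them by part of $\bar z-z^B$. Since $\pi_B\ge1/2$, the squared norm of this change is at most four times the dissipation of that step. Cauchy–Schwarz gives
$$\sum_\tau|w_{\rm in}^\tau-w_{\rm out}^{\tau-1}|^2\le4LH .$$

*From the final weights to the returned vector.* Let $e_\ell^2=\sum_\tau|\bar w^\tau-w_{\rm out}^\tau|^2$. Then $e_0=0$. For a single call at level $\ell\ge1$, the difference vanishes outside $J_\ell$. Index its subcalls by $\sigma$. On $J_\ell$,
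$$\bar w-w_{\rm out}=\sum_\sigma\frac{\Pi_\sigma}\beta\big(\bar w^{(\sigma)}-w_{\rm out}^{(\sigma)}\big)+\sum_\sigma\frac{\Pi_\sigma}\beta\big(w_{\rm out}^{(\sigma)}-w_{\rm out}\big).$$
By Jensen's inequality, the first sum has squared norm at most $\sum_\sigma|\bar w^{(\sigma)}-w_{\rm out}^{(\sigma)}|^2$. In the second sum, each difference is part of $z^\sigma-\bar z$, and $\Pi_\sigma/\beta\le2/B\le4L\pi_\sigma$. Its squared norm is therefore at most $8L$ times the dissipation of the call's averaging step. The triangle inequality over all calls gives $e_\ell\le e_{\ell-1}+\sqrt{8LH}$, and so $e_\ell\le L\sqrt{8LH}$.

Combining the three bounds,
$$\Big(\sum_\tau|\bar w^\tau-\bar w^{\tau-1}|^2\Big)^{1/2}\le2L\sqrt{8LH}+2\sqrt{4LH}\le8L^{3/2}\sqrt H.\qquad\square$$

**Lemma 3.4.** $\mathsf{Inj}\le H/16+M$.

*Proof.* For a sequence of vectors $\mathbf v=(v^1,v^2,\dots)$, define the norm
$$\|\mathbf v\|_*=\sum_j\Big(\sum_\tau(v_j^\tau)^2\Big)^{1/2}.$$
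Apply (2) to $\sum_\tau g_\tau v^\tau$, where the $g_\tau$ are independent standard Gaussians, and take expectations. The common factor $\sqrt{2/\pi}$ cancels, leaving
$$\|A_\ell\mathbf v\|_*\le2B\big(\|A_{\ell-1}\mathbf v\|_*+\Lambda\|\mathbf v\|_*\big).\tag{6}$$

Fix $1\le\ell\le L$. Let $\bar w^1,\bar w^2,\dots$ be the results of all level-$(\ell-1)$ calls. This time, let $\bar w^0$ be the restriction of $w^*$ to $J_\ell$. Put $v^\tau=h_{\ell-1}(\bar w^\tau-\bar w^{\tau-1})$. The successive prediction errors of $S_\ell$ are exactly $\xi^\tau=A_\ell v^\tau$.

After its $\tau$-th update, the scale of row $i$ is at least $(\sum_{\sigma\le\tau}(\xi_i^\sigma)^2)^{1/2}$. For nonnegative $x_\tau$, telescoping gives $\sum_\tau x_\tau/\sqrt{x_1+\dots+x_\tau}\le2\sqrt{\sum_\tau x_\tau}$, with zero terms omitted. So the rows of $S_\ell$ inject at most $4\omega_\ell\|A_\ell\mathbf v\|_*$. We bound the two terms on the right of (6).

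*The first term* is zero if $\ell=1$. Otherwise, let $\Delta^\tau$ be the change in $(P_i)_{i\in S_{\ell-1}}$ during call $\tau$, with $\Delta^0=0$. By Lemma 3.1, $A_{\ell-1}v^\tau=\Delta^\tau-\Delta^{\tau-1}$. Since $\Delta^\tau$ is part of $\bar z-z^0$ for that call,
$$\omega_{\ell-1}\sum_\tau\sum_i(\Delta_i^\tau)^2/\rho_i\le4LH .$$
Cauchy–Schwarz and (5) give
$$\omega_{\ell-1}\|A_{\ell-1}\mathbf v\|_*\le2\sqrt{2H\cdot4LH}\le6\sqrt L\,H .$$

*For the second term*, changing $\bar w^0$ to $0$ alters $\|\mathbf v\|_*$ by at most $h_{\ell-1}M$. Lemma 3.3, Cauchy–Schwarz and (5) then give
$$\|\mathbf v\|_*\le h_{\ell-1}\big(\sqrt{2H\cdot64L^3H}+M\big)\le h_{\ell-1}(12L^{3/2}H+M).$$

Both $\omega_\ell/\omega_{\ell-1}$ and $\Lambda\omega_\ell h_{\ell-1}$ are at most $1/(\Gamma B)$. Summing over the levels,
$$\mathsf{Inj}\le\frac{8L}\Gamma\big(18L^{3/2}H+M\big)\le\frac H{16}+M.\qquad\square$$

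### 3.4 Proof of Theorem 2.4

Let $T=Kh_L$. The initial energy is $0$. By Lemma 3.1 and (5), the final energy is at least $-M(1+\ln(2mH))$.

Sum Lemma 3.2 over the $K$ top-level calls. Both $\hat w$ and $w^*$ are nonnegative, and $(1-1/L)^L\ge1/4$, so
$$\alpha T(\|\hat w\|_1-M)+\frac{H-1}4\le M(1+\ln(2mH))+\mathsf{Inj}.$$
By Lemma 3.1, the final accumulated residuals on $S_L$ form the vector $T(A\hat w-y)$. Using $|P_i|\le2\rho_i$ and (5),
$$\alpha T\|A\hat w-y\|_1\le\frac{\omega_L}{64}\sum_{i\in S_L}2\rho_i\le\frac H{16}.$$
Add these inequalities and apply Lemma 3.4. Since $M\ge1$,
$$\alpha T\big(\|\hat w\|_1+\|A\hat w-y\|_1-M\big)\le M(3+\ln(2mH))-\frac H8\le M(3+\ln(16mM)).$$
The last step uses $\ln\frac H{8M}\le\frac H{8M}$.

Finally, $h_L\ge B^L/4$, so $\alpha T\ge K/(256\Lambda\Gamma^L)\ge\gamma^{-1}(3+\ln(16mn))$. As $M\le n$, we conclude that
$$\|\hat w\|_1+\|A\hat w-y\|_1\le(1+\gamma)M.\qquad\square$$

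## 4 LOWER BOUNDS

We now examine three aspects of Theorem 2.1: its rate, its signed weights, and its restriction to orthogonal queries. All three lower bounds hold for exact labels.

### 4.1 Training Size

**Proposition 4.1.** *For every learner using $n$ examples, there is an instance with interval queries on which its expected error is at least $1/(8n)$.*

*Proof.* The query is $[0,1]$ with probability $1/(2n)$ and $[2,3]$ otherwise. The table is a single tuple, located at $0$ or $4$ with equal probability. With probability at least $1/2$, the query $[0,1]$ is absent from the training set. The learner's expected error on that query is then at least $1/2$. □

### 4.2 Nonnegative Models

The following argument is Chan's reduction from clique to box coverage [7]. Agarwal et al. [1] prove related hardness results for the fitting problem.

**Proposition 4.2.** *Suppose a learner for boxes always outputs a probability distribution, and both training and prediction take time $f(d)\epsilon^{-O(1)}$. Then $d$-Clique has a randomized fixed-parameter algorithm.*

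*Proof.* Take a graph on $\{1,\dots,N\}$. Give the box $[0,N]^d$ label 1. For all $i<j$ and all equal or nonadjacent vertices $u,v$, give label 0 to the sub-box with $x_i\in[u-1,u]$ and $x_j\in[v-1,v]$. Let $Q$ be uniform on these $W=O(d^2N^2)$ labeled boxes.

If $u_1,\dots,u_d$ form a clique, the single tuple $(u_1-\frac12,\dots,u_d-\frac12)$ realizes all the labels. If there is no clique, the boxes labeled 0 cover $[0,N]^d$, so every probability distribution has error at least $1/W$.

Run the learner with $\epsilon=1/(4W)$, stopping it at its time bound. Accept if its output has error below $1/W$. This never accepts a graph without a clique, and accepts a graph with one with probability at least $3/4$. □

### 4.3 Other Query Types

We use the following exponential form of the Learning with Errors (LWE) assumption [18].

**Assumption.** For each large $m$, there are a prime $p$ with $100m^2\le p\le m^{O(1)}$ and a distribution $\chi$ on the integers in $[-m,m]$ with the following property. Draw a secret $z\sim\chi^m$. No algorithm running in time $2^{o(m)}$ distinguishes, with constant advantage, independent samples $(a,\langle a,z\rangle+e\bmod p)$ from uniform ones. Here $a$ is uniform in $\mathbb Z_p^m$ and $e\sim\chi$.

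**Proposition 4.3.** *Under this assumption, for every constant $C\ge1$, neither halfspace nor ball selectivities can be learned with training and prediction time $2^{d^C}\epsilon^{-o(d/\log d)}$, whatever the form of the estimator.*

*Proof.* Let $r=\lfloor m^{1/(C+1)}\rfloor$, $t=\lceil m/r\rceil$ and $d=r+2$. Split $a$ and $z$ into $r$ blocks of length $t$, padding with zeros. Given a sample $(a,b)$, choose a random bit $\mu$ and define, for $1\le j\le r$,
$$\alpha_0=\frac{(b+\mu\lfloor p/2\rfloor)\bmod p}{p},\qquad\alpha_j=\sum_{i=1}^ta_{ji}p^{-i},\qquad Z_j=\sum_{i=1}^tz_{ji}p^{i-1}.$$

Expand $\sum_j\alpha_jZ_j$ into terms $a_{ji}z_{ji'}p^{i'-i-1}$. Those with $i'>i$ are integers. Those with $i'=i$ sum to $\langle a,z\rangle/p$. The remaining terms have total absolute value at most $\|z\|_1/p\le m^2/p$. For an LWE sample, the number $v=\alpha_0-\sum_{j\ge1}\alpha_jZ_j$ is therefore at distance less than $1/4$ from $\mu/2$ modulo 1. Also, $|v|<U$, where $U=(r+1)p^t$.

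Consider the table containing $(1,-Z,-i-\frac14)$ and $(-1,Z,i+\frac34)$ for every integer $-U\le i<U$. The query is the halfspace $\langle\nu,x\rangle\ge0$, where $\nu=(\alpha_0,\dots,\alpha_r,1)$. It contains both tuples of pair $i$ if $v\in[i+\frac14,i+\frac34]$, and exactly one otherwise. Its selectivity is thus $\frac12+\frac\mu{4U}$, which we can compute without knowing $z$.

Train on such examples with $\epsilon=1/(80U)$, enforcing the learner's time bound. For LWE samples, the estimator recovers $\mu$ on a fresh example with probability at least $9/10$. For uniform samples, $\mu$ is independent of the query, so it is recovered with probability $1/2$. Since $\log(1/\epsilon)=O(m\log d/d)$ and $d^C=o(m)$, this distinguisher runs in time $2^{o(m)}$, a contradiction.

For balls, scale every tuple to unit length. On the unit sphere, $\langle\nu,x\rangle\ge0$ is equivalent to $\|x-\nu\|_2^2\le1+\|\nu\|_2^2$. □

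## 5 RELATED WORK

**Selectivity learning.** Our framework is that of Hu et al. [12], and the closest algorithmic result is that of Agarwal et al. [1]. Both produce probability distributions and give purely additive guarantees for arbitrary labels. We allow signed weights and, when labels are noisy, a factor $1+\gamma$. Wu et al. [23] studied the generalization of estimators induced by signed measures. Shen et al. [20] gave regret bounds for online selectivity estimation.

**Statistical rates.** Mixtures of orthant indicators are known to have estimation rates in which the dimension affects only logarithmic factors; see Fang et al. [10]. The decomposition in Lemma 2.2 is the one used in range trees [3]. Our contribution is the running time.

**Optimization.** On the regression problem of Section 2.3, the general bounds for area-convex methods [21] grow with the largest column sum, and give roughly quadratic time. Accelerated coordinate methods give roughly $n^{3/2}$ [19]; see [5] for related methods for sparse matrix games. Recursion through sampled systems goes back to Spielman and Teng [22] and is used for general linear systems in [8]. Yarotsky [24] approaches full acceleration of stochastic gradients for quadratic losses, under spectral and fourth-moment assumptions. Theorem 2.4 concerns a nonsmooth objective and arbitrary row-sparse matrices.

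Algorithm 1 borrows optimistic predictions [17], per-coordinate adaptive scales [9], restarts from averages [2], and multiple time steps from molecular dynamics [6]. To our knowledge, the resulting procedure is new, as is the argument that charges each level's prediction errors to the dissipation through the sample below it.

**Hardness of learning.** Proposition 4.3 combines known ideas. Klivans and Sherstov [14] derived hardness of learning intersections of halfspaces from lattice-based encryption. Packing several coordinates into one is the modulus–dimension tradeoff of Brakerski et al. [4]. Gupte et al. [11] obtained low-dimensional hardness for Gaussian mixtures from LWE. The general connections between cryptography, representation and efficient learning go back to [15, 16].

## 6 CONCLUSIONS AND FUTURE WORK

We showed that learning the selectivities of orthogonal range queries to error $\epsilon$ takes $\epsilon^{-1-o(1)}$ time in every fixed dimension, and that the exponent 1 is optimal. The exponent that grew with $d$ in earlier algorithms came from requiring a probability distribution as the model. For halfspaces and balls, under LWE, a growing exponent persists for every kind of model.

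Our result is asymptotic. We have not optimized the constants, analyzed finite-precision arithmetic, or run experiments. It remains open whether the subpolynomial overhead can be made polylogarithmic, and whether similar amortized time is possible when the estimator must be updated after every query.
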